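\documentclass[11pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{tbox}{colback=blue!5!white, colframe=white, boxrule=0pt,
    left=0mm, right=0mm, boxsep=3pt}

\newcommand{\sfa}{\mathsf{A}}
\newcommand{\sfb}{\mathsf{B}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\rf}{\mathrm{F}}
\newcommand{\db}{\mathrm{d}_{\mathrm{B}}}
\newcommand{\dpu}{\mathrm{d}_{\mathrm{p}}}
\newcommand{\cab}{\mathcal{C}_{\sfa,\sfb}}
\newcommand{\dnab}{\mathrm{D}(\sfa \otimes \sfb)}
\newcommand{\na}{\mathrm{N}_{\sfa}}
\newcommand{\pc}{\Pi_{\mathcal{C}}}
\newcommand{\fc}{\mathfrak{C}}
\newcommand{\hr}{\hat{\rho}}
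\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{^{\frac12}}
\newcommand{\ihf}{^{-\frac12}}

\title{\vspace*{-1.5cm} A One-Identity Proof of the Lifting Theorem\\
for Quantum Process Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimate of a Choi state can be made trace preserving by \emph{partial normalization}, which divides out its input marginal.
Afham, Sen and Tomamichel showed that this gives the unique nearest channel in fidelity, and hence that fidelity guarantees for state tomography pass to process tomography at the price of a factor $4$ in the infidelity.
They import the projection property from a companion paper.
Its known proofs use Lagrange multipliers, saturation of the data-processing inequality, or the nearest-isometry theorem for Stinespring operators.
We derive it from a single identity: the fidelity with any channel is a constant minus half a squared Bures distance, and that distance vanishes exactly at the partial normalization.
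The identity needs only the fact that $XY$ and $YX$ have the same eigenvalues.
It gives optimality and uniqueness together, at every rank, and it also covers estimates whose marginal is singular.
\end{abstract}

\section{Introduction}

Quantum process tomography (QPT) asks for a classical description of an unknown channel $\Phi$ from $\sfa$ to $\sfb$.
One way to get it is to run quantum state tomography (QST) on the Choi state $\fc(\Phi)$.
The Choi states of channels form the set~\cite{Cho75}
\begin{equation}
    \cab := \{\sigma \in \dnab : \sigma_\sfa = I_\sfa/d_\sfa\}, \qquad \sigma_\sfa := \tr_\sfb[\sigma].
\end{equation}
A QST algorithm will usually miss this set, so its output has to be corrected before it describes a trace-preserving (TP) map.

\paragraph{The TP regularization.}
The customary correction of a state $\rho$ with $\rho_\sfa > 0$ is its \emph{partial normalization}
\begin{equation} \label{Eq:PN}
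    \na(\rho) := \frac{1}{d_\sfa} \left(\rho_\sfa\ihf \ot I_\sfb\right) \rho \left(\rho_\sfa\ihf \ot I_\sfb\right).
\end{equation}
The main theorem of Afham, Sen and Tomamichel~\cite[Theorem~1]{AST26} makes three claims about it.
It is the unique point of $\cab$ closest to $\rho$ in fidelity (\emph{projection}), it at most doubles the Bures error of an estimate (\emph{stability}), and it turns QST algorithms into QPT algorithms (\emph{lifting}).
The last two follow from the first by the triangle inequality.
The work therefore lies in the first, for which~\cite{AST26} cites~\cite[Corollary~14]{AT26}.
This note proves all three from the definitions.

\paragraph{Meeting halfway.}
Put $\nu := \na(\rho)$ and $T := (d_\sfa \rho_\sfa)^{1/4} \ot I_\sfb$, so that $\rho = T^2 \nu T^2$.
A congruence can be moved from one argument of the fidelity $\rf$ to the other.
We move \emph{half} of this one:
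\[
    \rf(\rho, \sigma) = \rf(T \nu T,\, T \sigma T).
\]
Because $T$ acts on $\sfa$ alone, the two matrices on the right have the same trace for every $\sigma \in \cab$.
The fidelity of two matrices of equal trace is at most that trace, with equality only if they coincide.
So $\sigma = \nu$ is the only maximizer, and this is the entire argument.

\paragraph{Related Works.}
We know of three earlier routes to the projection property.
\begin{itemize}
    \item \emph{Lagrange multipliers.}
    Bai, Buscemi and Scarani~\cite[Theorem~1]{BBS24} maximize the fidelity under a marginal constraint in their study of the quantum Bayes rule.
    After relabeling, a maximally mixed target gives the projection property for $\rho > 0$.
    They verify stationarity of a Lagrangian and then prove strict concavity.
    \item \emph{Data processing.}
    Afham and Tomamichel~\cite{AT26} treat a much larger family of constraints.
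    As laid out in their Section~1.1, the data-processing inequality gives an upper bound, and a candidate built from the matrix geometric mean attains it.
    Uniqueness comes from strict concavity when $\rho > 0$, while a separate theorem gives uniqueness on the support of a rank-deficient $\rho$.
    \item \emph{Stinespring operators.}
    The shortest earlier route we know is indicated in~\cite[Section~1]{AST26} and~\cite{AT26}.
    One first shows that the Bures distance of Choi matrices is the least Frobenius distance between Stinespring operators~\cite[Proposition~6]{AT26}.
    One then applies the theorem that the polar factor is the nearest isometry (see~\cite{FH55} for square matrices), with its equality case for uniqueness, and translates the polar factor back into a Choi state.
\end{itemize}

\paragraph{Novelty relative to prior proofs.}
The stability part of~\cite[Theorem~1]{AST26} already uses that the Bures distance is a metric.
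Our observation is that the projection part needs nothing further, apart from cyclicity of the spectrum.
There is no change of representation, no upper bound to be matched by a second computation, and no separate uniqueness argument.
The rank of $\rho$ never enters, which is convenient because the estimates in~\cite{AST26} are designed to have low rank.

The ingredients are old.
The rule for moving a congruence, with its spectral proof, is in Uhlmann~\cite[Section~3]{Uhl00}; see also~\cite{BJ23}.
Dropping the last term of our identity, Eq.~(\ref{Eq:Identity}), leaves an instance of the bound $2\rf(\rho,\sigma) \leq \tr[M^{-1}\rho] + \tr[M\sigma]$ of Alberti and Uhlmann~\cite{Alb83}, \cite[Eq.~(6)]{Uhl00}, at $M = T^2$.
What we add is to keep the slack in that bound, which is itself a squared Bures distance and so identifies the maximizer.
The deduction of stability and lifting is that of~\cite{AST26}.

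\paragraph{Organization.}
Section~\ref{Sec:Prelims} fixes notation and proves the two standard facts we use.
Section~\ref{Sec:Lifting} proves the theorem.
Appendix~\ref{App:Loss}, on which the proof does not depend, examines the factor $4$.

\section{Notation and preliminaries} \label{Sec:Prelims}

The spaces $\sfa$ and $\sfb$ have finite dimensions $d_\sfa$ and $d_\sfb$, and $\dnab$ is the set of bipartite density matrices.
The Choi state of $\Phi$ is $\fc(\Phi) := (\mathrm{Id}_\sfa \ot \Phi)(|\omega\rangle\langle\omega|)$, where $|\omega\rangle := d_\sfa^{-1/2} \sum_i |i,i\rangle$.
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms.
The \emph{fidelity} and \emph{Bures distance} of positive semidefinite (PSD) matrices $P, Q$ of any trace are given by
\begin{equation} \label{Eq:Defs}
    \rf(P,Q) := \|P\hf Q\hf\|_1 = \tr\sqrt{P\hf Q P\hf}, \qquad
    \db(P,Q)^2 := \tr[P] + \tr[Q] - 2\rf(P,Q).
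\end{equation}
On states, $\db = \sqrt{2(1-\rf)}$, and the \emph{purified distance} is $\dpu := \sqrt{1 - \rf^2}$.

\paragraph{Moving a congruence.}
For PSD matrices $P$, $Q$ and $T$,
\begin{equation} \label{Eq:Move}
    \rf(TPT, Q) = \rf(P, TQT).
\end{equation}
Indeed, $XY$ and $YX$ have the same characteristic polynomial for all square $X, Y$.
Hence $\rf(P,Q)$ is the sum of the square roots of the eigenvalues of $PQ$.
For the same reason, $T(PTQ)$ and $(PTQ)T$ have the same eigenvalues, which is Eq.~(\ref{Eq:Move}).

\paragraph{The Bures distance is a metric on PSD matrices.}
We recall the usual argument (see, e.g.,~\cite{BJL19}).
The singular value decomposition gives $\|X\|_1 = \max_U \mathrm{Re}\,\tr[XU]$ over unitaries $U$, so expanding the square shows
\begin{equation} \label{Eq:Procrustes}
    \db(P,Q)^2 = \min_U \|P\hf - Q\hf U\|_2^2 \geq 0.
\end{equation}
This is symmetric in $P$ and $Q$ and vanishes for $P = Q$.
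Conversely, $P\hf = Q\hf U$ implies $P = Q\hf U U^\dagger Q\hf = Q$.
For the triangle inequality, minimize over unitaries $U, V$ in
\[
    \|P\hf - R\hf VU\|_2 \leq \|P\hf - Q\hf U\|_2 + \|Q\hf - R\hf V\|_2 .
\]

\section{Lifting through one identity} \label{Sec:Lifting}

We now state the theorem of~\cite{AST26} in full and prove it.

\begin{tbox}
\begin{theorem}[{\cite[Theorem~1]{AST26}}] \label{Thm:Main}
The partial normalization has the following properties.
\begin{enumerate}
    \item \emph{Projection.}
    For every $\rho \in \dnab$ with $\rho_\sfa > 0$, the state $\pc(\rho) := \na(\rho)$ is the only maximizer of $\rf(\rho, \cdot)$ on $\cab$.
    It is also the only minimizer of $\db(\rho, \cdot)$, and of $\dpu(\rho, \cdot)$, on that set.
    \item \emph{Stability.}
    For every $\rho \in \cab$ and every $\hr \in \dnab$ with $\hr_\sfa > 0$,
    \begin{equation}
        \db(\rho, \pc(\hr)) \leq 2\,\db(\rho, \hr)
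        \quad \text{and} \quad
        1 - \rf(\rho, \pc(\hr)) \leq 4\,(1 - \rf(\rho, \hr)).
    \end{equation}
    \item \emph{Lifting.}
    Fix $\eps, \delta \in (0,1)$.
    Suppose that a QST algorithm, run at accuracy $\eta$, uses $N(\eta)$ copies and achieves fidelity at least $1 - \eta$ with probability at least $1 - \delta$.
    Run it at accuracy $\eps/4$ on the Choi state of a channel $\Phi$, and call its output $\hr$.
    Then $\pc(\hr)$ is the Choi state of a channel $\hat\Phi$, obtained from $N(\eps/4)$ copies, and
    \begin{equation}
        \Pr\bigl[\rf(\fc(\Phi), \fc(\hat\Phi)) \geq 1 - \eps\bigr] \geq 1 - \delta.
    \end{equation}
\end{enumerate}
\end{theorem}
\end{tbox}

\noindent
In part~(3), \cite{AST26} works under the standing assumption $\hr_\sfa > 0$.
Remark~\ref{Rem:Singular} removes it.

\begin{proof}
(1) Let $\nu := \na(\rho)$ and $T := (d_\sfa \rho_\sfa)^{1/4} \ot I_\sfb$.
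By Eq.~(\ref{Eq:PN}), $\nu$ is PSD with marginal $\rho_\sfa\ihf \rho_\sfa \rho_\sfa\ihf / d_\sfa = I_\sfa/d_\sfa$, so $\nu \in \cab$, and $\rho = T^2 \nu T^2$.
Every $\sigma \in \cab$, including $\nu$, gives the same value of
\[
    \tr[T \sigma T] = \tr\bigl[(d_\sfa \rho_\sfa)\hf \sigma_\sfa\bigr] = \tr\bigl[\rho_\sfa\hf\bigr] \big/ \sqrt{d_\sfa} =: f.
\]
By Eq.~(\ref{Eq:Move}) with $P = T\nu T$, followed by the definition of $\db$, every $\sigma \in \cab$ therefore satisfies
\begin{equation} \label{Eq:Identity}
    \boxed{\;\rf(\rho, \sigma) = \rf(T \nu T,\, T \sigma T) = f - \tfrac12\, \db(T \nu T,\, T \sigma T)^2 .\;}
\end{equation}
The right-hand side is at most $f$, and equals $f$ exactly when $T \sigma T = T \nu T$.
As $T$ is invertible, this means $\sigma = \nu$.
On states, $\db$ and $\dpu$ are strictly decreasing functions of $\rf$, so $\nu$ is also their only minimizer.

(2) Part~(1), applied to $\hr$ with the competitor $\rho \in \cab$, gives $\db(\hr, \pc(\hr)) \leq \db(\hr, \rho)$.
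Hence
\[
    \db(\rho, \pc(\hr)) \leq \db(\rho, \hr) + \db(\hr, \pc(\hr)) \leq 2\,\db(\rho, \hr),
\]
and squaring yields the bound on the infidelity.

(3) The state $\pc(\hr)$ lies in $\cab$, so it defines a channel.
With probability at least $1 - \delta$ we have $1 - \rf(\fc(\Phi), \hr) \leq \eps/4$, and on that event part~(2) gives $1 - \rf(\fc(\Phi), \pc(\hr)) \leq \eps$.
\end{proof}

\begin{remark}[Singular marginals] \label{Rem:Singular}
Let $\rho \in \dnab$ be arbitrary and let $\Gamma$ be the projector onto $\ker \rho_\sfa$.
Take the inverses in Eq.~(\ref{Eq:PN}) on the support, keep the same $T$, and set
\[
    \pc(\rho) := \nu := \na(\rho) + \frac{\Gamma \ot I_\sfb}{d_\sfa d_\sfb}.
\]
Its marginal is $(I_\sfa - \Gamma)/d_\sfa + \Gamma/d_\sfa$, so $\nu \in \cab$.
Since $\rho \geq 0$ and $\tr[(\Gamma \ot I_\sfb)\rho] = 0$, we have $(\Gamma \ot I_\sfb)\rho = 0$, and thus
\[
    T^2 \nu T^2 = \bigl((I_\sfa - \Gamma) \ot I_\sfb\bigr)\, \rho\, \bigl((I_\sfa - \Gamma) \ot I_\sfb\bigr) = \rho .
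\]
Eq.~(\ref{Eq:Identity}) used only these two properties of $\nu$, so it still holds.
The maximizers are now exactly the $\sigma \in \cab$ with $T \sigma T = T \nu T$, and $\nu$ is one of them.
Parts~(2) and~(3) did not use uniqueness, so they hold for \emph{every} estimate $\hr$, with this or any other maximizer.
Completions on the kernel of this kind appear in~\cite[Appendix~C.2]{AST26}.
\end{remark}

\section{Conclusion}

Once the congruence that relates a state to its partial normalization is shared equally between the two arguments of the fidelity, the TP constraint fixes the trace of both.
The projection property then reduces to the statement that a distance vanishes only between equal points.
This makes the lifting theorem of~\cite{AST26} independent of the general theory of Bures projections.
The analysis of the particular QST algorithms lifted in~\cite{AST26} is a separate matter, which we have not revisited.

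\section*{Statement on AI usage}
This note, including its proofs, was written by a large language model (Claude).

\appendix

\section{The size of the lifting loss} \label{App:Loss}

The experiments in~\cite[Appendix~C.3]{AST26} find that projecting hardly increases the infidelity, although Theorem~\ref{Thm:Main} allows a factor $4$.
Our identity proves this whenever the infidelity is well below $1/d_\sfa$.
Since $\rf(\rho,\nu) = f$, Eq.~(\ref{Eq:Identity}) can be rewritten as
\begin{equation} \label{Eq:Pythagoras}
    \db(\rho, \sigma)^2 = \db(\rho, \nu)^2 + \db(T \nu T, T \sigma T)^2 \qquad \text{for all } \sigma \in \cab,
\end{equation}
which resembles Csisz\'ar's Pythagorean identity for the relative entropy~\cite{Csi75}.
We bound its two terms separately.
The first recovers~\cite[Lemma~12]{AST26}.
The second gives an estimate in terms of a smallest singular value, of a type familiar for polar factors~\cite{Li95}.

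\begin{tbox}
\begin{cor}[Loss for accurate estimates] \label{Cor:Accurate}
Let $\rho \in \cab$ and $\hr \in \dnab$ satisfy $\gamma := 1 - \rf(\rho, \hr) < 1/(2 d_\sfa)$.
Then $\hr_\sfa > 0$ and
\begin{equation}
    1 - \rf(\rho, \pc(\hr)) \leq \frac{\gamma}{1 - \sqrt{2 d_\sfa \gamma}} .
\end{equation}
\end{cor}
\end{tbox}

\begin{proof}
Form $\nu$, $T$ and $f$ from $\hr$, as in Remark~\ref{Rem:Singular}.
Let $s_i$ be the eigenvalues of $(d_\sfa \hr_\sfa)\hf$ and let $s$ be the smallest.
Then $\sum_i s_i^2 = d_\sfa$ and $\sum_i s_i = d_\sfa f$, so Eq.~(\ref{Eq:Pythagoras}) for the pair $(\hr, \rho)$ reads
\[
    2\gamma = \frac{1}{d_\sfa} \sum_i (s_i - 1)^2 + \db(T \nu T, T \rho T)^2 .
\]
The first term is at most $2\gamma$, so $s \geq 1 - \sqrt{2 d_\sfa \gamma} > 0$.

For the second term, Eq.~(\ref{Eq:Procrustes}) and the polar decomposition show that $\db(P,Q)$ is the least value of $\|X - Y\|_2$ over square matrices with $XX^\dagger = P$ and $YY^\dagger = Q$.
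Take optimal factors $X$ of $T \nu T$ and $Y$ of $T \rho T$.
Then $T^{-1}X$ and $T^{-1}Y$ are factors of $\nu$ and $\rho$.
As $T^{-1}$ has operator norm $s^{-1/2}$,
\[
    2\,(1 - \rf(\rho, \nu)) \leq \|T^{-1}(X - Y)\|_2^2 \leq \frac{\db(T \nu T, T \rho T)^2}{s} \leq \frac{2\gamma}{s}. \qedhere
\]
\end{proof}

\begin{remark}[The factor $4$ is optimal]
Let $d_\sfa = d_\sfb = d \geq 2$ and $\rho = |\omega\rangle\langle\omega|$.
For $t > 0$, let $\hr$ be the pure state along $-t\,|1,1\rangle + \sum_{i \geq 2} |i,i\rangle$.
Partial normalization replaces $t$ by $1$, so $1 - \rf(\rho, \pc(\hr)) = 2/d$.
As $t \to 0$, the infidelity of $\hr$ itself tends to $1 - \sqrt{1 - 1/d}$, which is below $1/d$.
The ratio of the two infidelities tends to $2\bigl(1 + \sqrt{1 - 1/d}\,\bigr)$, and this approaches $4$ as $d$ grows.
So no smaller dimension-independent constants are possible in Theorem~\ref{Thm:Main}(2), and the accuracy threshold in Corollary~\ref{Cor:Accurate} has the right order.
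\end{remark}

\end{document}
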